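# Identification of a PDE from Noisy Data with Unknown Sensor Positions and Sampling Times

Claude

*Autonomous unpublished manuscript*

## Abstract

The recovery theory for partial differential equations (PDEs) takes the sampling grid as given. We study an $M\times N$ table of noisy readings of one solution of a polynomial evolution equation in one space variable. The positions of the $M$ sensors, the times of the $N$ snapshots, and the order of both are unknown.

We prove that the equation is still determined, up to the units and directions of space and time, under a rank condition on a pair of sensors. For every equation containing a spatial derivative, smooth solutions with generic initial data satisfy this condition. We then construct a randomized estimator that uses $O(MN)$ operations. At any fixed confidence level it has error $O((MN)^{-1/2})$ and selects the correct terms, without a mutual incoherence condition. This order cannot be improved even when the grid is known.

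The rate also requires Gaussian noise of known variance, $4q+1$ derivatives for a dictionary of order $q$, grid densities bounded above and below, polynomially related $M$ and $N$, and a separation condition that is automatic for analytic solutions.

## 1 Introduction

Zhao et al. [2020] identify a PDE by fitting cubic splines along the rows and columns of a data table and applying the LASSO to the fitted derivatives. Their grid may be irregular, but it must be sorted, and its spacings enter every spline matrix. Their target, the set of active terms, does not depend on the units of length and time. This suggests asking whether the grid needs to be known at all.

There are two obstacles. The first is structural. The table can reveal the solution only up to unknown nonlinear changes of space and time, and such changes alter the equation. In logarithmic coordinates, for instance, the heat kernel solves a damped transport equation.

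The second obstacle is statistical. The grid adds $M+N$ nuisance parameters, as in the problem of Neyman and Scott [1948]. A sensor can be located only to order $N^{-1/2}$, which is far coarser than the accuracy $(MN)^{-1/2}$ that we want for the coefficients.

We overcome both obstacles under the assumptions of Section 3.1. Comparing two sensors eliminates the clock, and the term with the most derivatives then reveals the spatial coordinate (Theorem 2.1). The required rank condition holds generically (Theorem 3.3). The reconstruction can be carried out on noisy data at the parametric rate and in linear time (Theorems 2.2, 3.1 and 3.2).

### 1.1 Problem Formulation

We observe only the table

$$Y_{in}=u(x_i,t_n)+\epsilon_{in},\qquad \epsilon_{in}\overset{i.i.d.}{\sim}N(0,\sigma^2),\qquad i\le M,\ n\le N,$$

where $\sigma>0$ is known. The points $x_i,t_n\in[0,1]$ are unknown and unordered. Write $L=MN$.

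Fix $p,q\ge1$. Let $\Theta[u]$ be the vector of all $K$ monomials of degree at most $p$ in $u,\partial_xu,\dots,\partial_x^qu$. The case $p=q=2$ is the ten-term dictionary of Zhao et al. The solution satisfies

$$\partial_tu=\beta^{*\top}\Theta[u]\quad\text{on }[0,1]^2. \tag{1}$$

No initial or boundary data are supplied.

The *weight* $d_j$ of the $j$-th monomial is its total number of derivatives. Thus $uu_x$ has weight 1 and $u_xu_{xx}$ has weight 3. We list the monomials by nondecreasing weight. Let $\mathcal S^*$ be the support of $\beta^*$ and let $d^*=\max_{j\in\mathcal S^*}d_j$. Throughout we assume $d^*\ge1$, so that (1) contains a spatial derivative.

For $a,c\ne0$, the function $u(x/a,ct)$ solves the equation with coefficients

$$\beta^*(a,c)=(c\,a^{d_j}\beta_j^*)_{j\le K}.$$

It produces the same table on a rescaled grid. Our target is therefore $\beta^*$ up to this transformation, which preserves $\mathcal S^*$. For the same reason, using the unit square loses no generality.

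### 1.2 Literature Review

On a known grid with $M=N$, Zhao et al. [2020] state a recovery threshold of order $N^{-57/140}\log N$ under mutual incoherence. A later version has an exponent arbitrarily close to $3/7$ [Zhao et al., 2021]. Our threshold is of order $N^{-1}$. We need more smoothness than they do, and our rank condition involves the whole dictionary.

He et al. [2021] analyze local polynomials with the LASSO, Messenger and Bortz [2022] analyze weak forms, and Atchadé and Mukherjee [2026] obtain parametric rates by debiasing. Uniqueness from one solution is studied by He et al. [2022] and Boullé et al. [2026]. All these results use known coordinates.

The closest work on our question is by Kemeth et al. [2022] and Sroczynski et al. [2022]. They extract coordinates from disorganized data and fit a PDE in those coordinates numerically. We know of no earlier theorem that recovers the original equation in this setting. Estimation of latent positions, without an equation, is studied by Giraud et al. [2023].

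Several of our tools are borrowed. Canceling an unknown input between two channels is the cross-relation idea of Xu et al. [1995]. We use Gaussian sample splitting [Nemirovski, 2000] and adjusted least squares for noisy covariates [Cheng and Schneeweiss, 1998]. The passage from an undersmoothed fit to a parametric rate follows the principle used for ODEs by Gugushvili and Klaassen [2012]. Differential algebra is a standard tool for identifiability [Ljung and Glad, 1994].

Section 2 describes the method, Section 3 states the theory, and Section 4 gives examples. Proofs are in the appendices.

## 2 Proposed Method

The method has two small tuning constants $\rho,\theta>0$. For an integer $m\ge4q+1$, put

$$\delta=\rho^{p+6},\qquad h=L^{-1/(2m)}.$$

Draw four tables $Z^{(k)}$ of independent $N(0,4\sigma^2)$ variables, with average $\bar Z$, and set $Y^{(k)}=Y+Z^{(k)}-\bar Z$. A covariance calculation shows that these are four independent copies of the data, with noise variance $4\sigma^2$.

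### 2.1 Build Coordinates from the Sample Data

Write $\langle f,g\rangle_N=N^{-1}\sum_nf_ng_n$, evaluating functions at the $t_n$. Let $Y_i^{(k)}$ denote a row, and let

$$G_{ik}=\langle Y^{(1)}_i,Y^{(1)}_k\rangle_N-4\sigma^2\mathbb 1\{i=k\}.$$

Given an *anchor* row $i_0$, put

$$\Delta_i=G_{ii}-2G_{ii_0}+G_{i_0i_0},\qquad \mathcal I=\{i:\Delta_i\le\delta^2\}.$$

Let $i_1$ maximize $\Delta_i$ over $\mathcal I$, and set

$$w=9\delta^{-2}(Y^{(1)}_{i_1}-Y^{(1)}_{i_0}),\qquad \mu=9\delta^{-2}(G_{i_1i_0}-G_{i_0i_0}).$$

The function $y(x)=\langle w,u(x,\cdot)\rangle_N-\mu$ will serve as a local coordinate. We have two estimates of $y(x_i)$:

$$\bar y_i=9\delta^{-2}(G_{i_1i}-G_{i_0i})-\mu,\qquad \widehat y_i=\langle w,Y_i^{(2)}\rangle_N-\mu.$$

Given $Y^{(1)}$, the $\widehat y_i$ are independent $N(y(x_i),\tau^2)$ variables with known $\tau^2=4\sigma^2\|w\|_N^2/N$.

We call this construction a *row chart*. A *column chart*, with coordinate $s(t)$, is built from the transposed tables, with $Y^{(3)}$ replacing $Y^{(2)}$. Underlined symbols refer to column charts.

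### 2.2 Solve Derivatives in the New Coordinates

For each integer $k$ with $|kh|\le2$, divide the block $[kh-h/2,kh+h/2)$ into $2m$ equal bins. Assign the rows of $\mathcal I$ to bins using $\bar y_i$. From every bin, keep as many rows as the smallest bin contains, taking the lowest labels.

Let $H_j(\xi)=E(\xi+\sqrt{-1}\,\tau Z/h)^j$ with $Z\sim N(0,1)$. These Hermite polynomials satisfy $EH_j(\xi+\tau Z/h)=\xi^j$. For the retained rows of block $k$, define

$$\widehat\xi_i=\widehat y_i/h-k,\qquad \widehat{\mathbf p}_i=(H_j(\widehat\xi_i))_{0\le j<m},\qquad \widehat A_k=\operatorname{avg}_i\,(H_{j+j'}(\widehat\xi_i))_{0\le j,j'<m}.$$

For row block $k$ and column block $l$, put

$$\widehat B_{kl}=\widehat A_k^{-1}\operatorname{avg}_{i,n}\big(\widehat{\mathbf p}_iY^{(4)}_{in}\underline{\widehat{\mathbf p}}_n^{\top}\big)\underline{\widehat A}_l^{-1}.$$

Let $\mathbf p(\xi)=(1,\xi,\dots,\xi^{m-1})^\top$. Fix $\zeta\in C_c^\infty(-1,1)$ with $\sum_k\zeta(\cdot-k)=1$. The fitted surface on $Q=[-1,1]^2$ is

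$$\widehat v(y,s)=\sum_{k,l}\zeta(y/h-k)\zeta(s/h-l)\,\mathbf p(y/h-k)^\top\widehat B_{kl}\,\mathbf p(s/h-l). \tag{2}$$

It estimates $v(y,s)=u(\phi(y),\psi(s))$, where $\phi$ and $\psi$ are the local inverses of the two coordinates.

### 2.3 Identify the PDE Model

Let $\alpha(y)$ be nonvanishing. Replacing $\partial_y$ by $\alpha\partial_y$ turns $\Theta[v]$ into $T_\alpha^\top\Theta[v]$. Here $T_\alpha(y)$ is a matrix of polynomials in $\alpha,\dots,\alpha^{(q-1)}$.

The $j$-th monomial becomes $\alpha^{d_j}$ times itself, plus monomials of smaller weight. Hence $T_\alpha$ is triangular and invertible, $T_1=I$, and

$$(T_\alpha\beta^*)_j=\alpha^{d_j}\beta_j^*\ \text{ if }d_j\ge d^*,\qquad T_{a\alpha}\beta^*=T_\alpha\beta^*(a,1)\ \text{ for constant }a. \tag{3}$$

In the new coordinates, (1) reads

$$\partial_sv=\psi'(s)\,g(y)^\top\Theta[v],\qquad g=T_{1/\phi'}\beta^*. \tag{4}$$

Take a second spatial coordinate, with $\tilde v=u(\tilde\phi,\psi)$ and $\tilde g=T_{1/\tilde\phi'}\beta^*$. Define

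$$R[v,\tilde v](y,\tilde y,s)=\begin{pmatrix}\partial_s\tilde v(\tilde y,s)\,\Theta[v](y,s)\\-\partial_sv(y,s)\,\Theta[\tilde v](\tilde y,s)\end{pmatrix}\in\mathbb R^{2K}.$$

By (4), this vector is orthogonal to $(g(y),\tilde g(\tilde y))$ for every $s$, whatever the clock $\psi$ is. Moreover,

$$R[v,\tilde v]=\psi'\operatorname{diag}\big(T_{1/\phi'}^{-\top},T_{1/\tilde\phi'}^{-\top}\big)\,R[u,u](\phi,\tilde\phi,\psi). \tag{5}$$

**Theorem 2.1.** Let $u\in C^m$ solve (1). Suppose that for some $x,\tilde x$, the vectors $R[u,u](x,\tilde x,t)$, $0\le t\le1$, span a space of dimension $2K-1$. Let $\phi,\psi$ be $C^m$ diffeomorphisms of compact intervals onto $[0,1]$. If $u(\phi,\psi)$ solves an equation of the form (1) with coefficients $\beta$, then $\beta=\beta^*(a,c)$ for some $a,c\ne0$. If $u$ is also real analytic, then $\phi$ and $\psi$ are affine.

*Proof.* See Appendix B. □

We now make this reconstruction explicit. Two row charts and $2K$ column charts give a family $\mathbf v=(v_l,\tilde v_l)_{l\le2K}$. Fix a probability density $\chi\in C_c^\infty(-1,1)$, and let

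$$\Gamma(y,\tilde y)=\sum_l\int\chi(s)\,R[v_l,\tilde v_l]R[v_l,\tilde v_l]^\top ds.$$

Let $(e,\tilde e)\in\mathbb R^K\times\mathbb R^K$ be a unit eigenvector for its smallest eigenvalue, and let $\Lambda_2(\Gamma)$ be its second smallest eigenvalue. For an index $j$, define

$$b(y)=\int\chi(\tilde y)\frac{e(y,\tilde y)}{\tilde e_j(y,\tilde y)}d\tilde y,\qquad \alpha=|b_j|^{1/d_j},\qquad \Psi_j(\mathbf v)=\int\chi\,T_\alpha^{-1}b\,dy. \tag{6}$$

When $j$ is active and has weight $d^*$, the first formula recovers $g$ and the second recovers $1/\phi'$, each up to a constant. The third undoes the change of coordinate.

### 2.4 Overview of the Method

**Algorithm 1.** Form the four copies of $Y$. Then run up to $\lceil1/\rho\rceil$ trials:

1. Draw two anchor rows and $2K$ anchor columns, independently and uniformly.
2. Build their charts, compute $\widehat{\mathbf v}$ by (2), and form the corresponding $\widehat\Gamma$ and $\widehat e$.
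3. Let $j$ be the largest index with $|\widehat e_j(0,0)|\ge\theta$.
4. Abandon the trial if $\Lambda_2(\widehat\Gamma)<\theta$ somewhere on $Q$, or if a required quantity is undefined. Otherwise return $\widehat\beta=\Psi_j(\widehat{\mathbf v})$.

If all trials are abandoned, return $0$. For a threshold $\lambda$, select $\widehat{\mathcal S}=\{j:|\widehat\beta_j|>\lambda\}$.

We assign unit cost to arithmetic, rounding, random draws, evaluations of fixed smooth functions, and eigendecompositions of fixed size.

**Theorem 2.2.** Replace the integrals by Riemann sums on $L^{-1/3}\mathbb Z$, and check the eigenvalue only at these lattice points. For fixed $\rho,p,q,m$, the algorithm then takes $O(MN)$ operations, and Theorems 3.1 and 3.2 remain valid.

*Proof.* See Appendix G. □

## 3 Recovery Theory

### 3.1 Model Assumptions

**(A1) Two-sensor rank condition.** For some $x,\tilde x$, the vectors $R[u,u](x,\tilde x,t)$, $0\le t\le1$, span a space of dimension $2K-1$.

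This is the largest possible dimension, since they are orthogonal to $(\beta^*,\beta^*)$.

**(A2) Separation condition.** Call two positions *twins* if their records $u(x,\cdot)$ coincide. Each position is its own twin. A position $x\in[\rho,1-\rho]$ is *$\rho$-regular* if $\|u_x(x,\cdot)\|_{L^2}\ge\rho$ and every $x'\in[0,1]$ has a twin $x''$ with

$$\rho|x''-x|\le\|u(x',\cdot)-u(x,\cdot)\|_{L^2}.$$

Regular times are defined by exchanging the variables. We assume that almost every position and almost every time is $\rho$-regular for some $\rho>0$.

**(A3) Smoothness condition.** $u\in C^m([0,1]^2)$, where $m\ge4q+1$.

**(A4) Grid condition.** For some $D\ge1$, every interval $I\subset[0,1]$ of length at least $M^{-1/2}$ contains between $M|I|/D$ and $DM|I|$ of the $x_i$. The same holds for the $t_n$, with $N$ in place of $M$. Also, $MN\le\min(M,N)^{m-1}$.

Two numbers quantify (A1) and (A2). Let $\varepsilon_\rho$ be the total Lebesgue measure of the positions and times that are not $\rho$-regular. Let $\pi_\rho$ be the measure of the set $\Pi_\rho$ of tuples $(x,\tilde x,t^1,\dots,t^{2K})$ for which the matrix with columns $R[u,u](x,\tilde x,t^l)$ has second smallest singular value at least $\rho$. Put

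$$P_\rho=1-\rho-(2K+2)D^{2K+3}\frac{\varepsilon_\rho}{\pi_\rho}-\exp\Big(-\frac{\pi_\rho}{\rho D^{2K+2}}\Big).$$

As $\rho\downarrow0$, (A2) gives $\varepsilon_\rho\to0$. By (A1) and continuity, $\pi_\rho$ increases to a positive limit. Therefore $P_\rho\to1$.

Let $\rho_*\le0.01$ be a sufficiently small constant depending only on $p,q$. Call $\rho\le\rho_*$ *admissible* if

$$\pi_\rho>0,\qquad \max\{\|u\|_{C^m},\|\beta^*\|_\infty,D\}\le1/\rho,\qquad \max_{d_j=d^*}|\beta_j^*|\ge\rho.$$

Every sufficiently small $\rho$ is admissible.

### 3.2 Main Theory

**Theorem 3.1.** For each $\rho\le\rho_*$ there are constants $\theta,C,L_0$, depending only on $\rho,\sigma,p,q,m$, with the following property. Suppose that (A1)–(A4) hold, $\rho$ is admissible, $MN\ge L_0$, and

$$\lambda\ge C/\sqrt{MN}.$$

Then, with probability at least $P_\rho$, we have $\widehat{\mathcal S}\subseteq\mathcal S^*$. On the same event, $\widehat{\mathcal S}=\mathcal S^*$ if $\min_{j\in\mathcal S^*}|\beta^*_j|>2C\lambda$.

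*Proof.* See Appendix F. □

**Theorem 3.2.** Under the same conditions, with probability at least $P_\rho$ there are $a,c$ such that $C^{-1}\le|ca^{d_j}|\le C$ for all $j$ and

$$\|\widehat\beta-\beta^*(a,c)\|_\infty\le\frac{C}{\sqrt{MN}}.$$

*Proof.* See Appendix F. □

A fixed small $\rho$ thus gives the parametric rate at any prescribed confidence level. The constants are not optimized.

They also do not depend on $u$. We may therefore let $\rho\to0$ slowly enough that eventually $L\ge L_0$ and $C\le\log L$. With $\lambda=L^{-1/2}\log L$, this single procedure has $P(\widehat{\mathcal S}=\mathcal S^*)\to1$ for every fixed solution satisfying (A1)–(A3), along grids satisfying (A4) with fixed $D$.

The next theorem shows how widely (A1) and (A2) hold.

**Theorem 3.3.** Fix any equation (1) with $d^*\ge1$.

1. If a $C^\infty$ solution violates (A1), then each of its profiles $u(\cdot,t)$ solves a nontrivial autonomous polynomial ODE of order less than $2Kq$.
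2. If a solution is real analytic on the closed square and satisfies (A1), then it satisfies (A2).
3. Fix $f\in C^\infty[0,1]$. For Lebesgue almost every polynomial $P$ of degree at most $4Kq$, every $C^\infty$ solution with $u(\cdot,0)=f+P$ satisfies (A1). It also satisfies (A2) if it never repeats a profile and $u_t(\cdot,t)\not\equiv0$ for almost every $t$.

*Proof.* See Appendix H. □

## 4 Examples

### 4.1 Example 1: Burgers' Equation

Take $p=q=2$ and the inviscid example of Zhao et al. [2020]:

$$u_t=-\tfrac12uu_x,\qquad u(x,0)=\sin2\pi x,\qquad 0\le x\le 1,\quad 0\le t\le0.1.$$

**Proposition 4.1.** After rescaling time to $[0,1]$, this solution satisfies (A1)–(A3).

*Proof.* See Appendix I. □

This example also shows that the rate is optimal. Let $\omega=\sigma/\sqrt L$. The function $u+\omega$ solves the same equation with the extra term $\frac\omega2u_x$. Adding $\omega$ preserves regular points and changes $R$ by $O(\omega)$. Hence our theorems cover both solutions with the same small $\rho$.

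On any grid, the two data distributions have Kullback–Leibler divergence $1/2$, and so total variation distance at most $1/2$. Every rule, even one that knows the grid, selects the wrong support for one of them with probability at least $1/4$. Thus the order $(MN)^{-1/2}$ cannot be improved in Theorem 3.1. By thresholding, it cannot be improved in Theorem 3.2 either.

### 4.2 Example 2: Heat Equation

Let $u=t^{-1/2}e^{-x^2/(4t)}$ on $[1,2]^2$, with $q=2$. The functions $u,u_x,u_{xx}$ generate the field $\mathbb R(x,t,u)$, so they are algebraically independent. With known coordinates, $u_t=u_{xx}$ is therefore the only equation in the dictionary that $u$ solves.

However, $v(y,s)=u(e^y,e^s)$ satisfies $v_s=-\frac12v-\frac12v_y$. The two equations produce identical tables on suitable grids satisfying (A4). So (A1) cannot be replaced by identifiability with known coordinates.

The single sine wave in the transport example of Zhao et al. also violates (A1), because $u_{xx}=-16u$.

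## A Some Preliminaries

In Appendices A and C–G we assume the hypotheses of Theorem 3.1, with $L$ large. Constants and $o(1)$ terms depend only on $\rho,\sigma,p,q,m$. Put $\eta=1/(4m^2)$. By (A4),

$$h^m=L^{-1/2},\qquad L^{2\eta}\le h^{-1},\qquad L^\eta\min(M,N)^{-1/2}=o(h). \tag{7}$$

A polynomial $X$ of degree $d$ in Gaussian variables satisfies $\|X\|_k\le(k-1)^{d/2}\|X\|_2$ for $k\ge2$ [Janson, 1997, Chapter 5]. For bounded $d$, Markov's inequality gives

$$P(|X|>L^\eta\|X\|_2)\le CL^{-3}. \tag{8}$$

An anchor row is *clean* if its position is within $2M^{-1/2}$ of a $\rho$-regular position. For columns, use the distance $2N^{-1/2}$. A trial is clean if all its anchors are clean. It is *informative* if its anchors are, coordinatewise, within these distances of a point of $\Pi_\rho$.

**Lemma A.1.** With probability at least $1-C/L$, the table $Y^{(1)}$ has the following properties for every clean anchor row.

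1. The coordinate $y$ has an inverse branch $\phi$ on $[-3,3]$, with $\|\phi\|_{C^m}\le C$ and $|\phi'|\ge1/C$. Its range lies within $\rho^{p+4}+o(1)$ of the anchor.
2. Every sensor in this range belongs to $\mathcal I$. If $i\in\mathcal I$ and $|y(x_i)|\le3$, then $x_i$ is a twin of $\phi(y(x_i))$.
3. $\max_i|\bar y_i-y(x_i)|=o(h)$ and $\tau\le CN^{-1/2}$.

The analogous statements hold for columns.

*Proof.* See Appendix C. □

In the next two lemmas we condition on such a table $Y^{(1)}$ and on the anchors of a clean trial.

**Lemma A.2.** For each row chart and column chart, with probability at least $1-C/L$,

$$\|\widehat v-v\|^2_{C^{2q-1}(Q)}\le CL^{-1/2},\qquad \|\widehat v\|_{C^{2q-1+k}(Q)}\le C_kh^{-k}\quad(k\ge0).$$

For each fixed function $\kappa$ with $|\kappa|\le1$ and each $z\ge1$,

$$P\Big(\Big|\int_Q\kappa(\widehat v-v)\Big|>CzL^{-1/2}\Big)\le z^{-2}+C/L.$$

*Proof.* See Appendix D. □

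**Lemma A.3.** There is a constant $\theta>0$ such that the true family $\mathbf v$ has the following properties.

1. If the trial is informative, then $\Lambda_2(\Gamma)\ge2\theta$ on $Q$.
2. Suppose $\Lambda_2(\Gamma)\ge\theta/2$ on $Q$. Then $e_j(0,0)=0$ whenever $d_j>d^*$, and $|e_j(0,0)|\ge2\theta$ for some $j$ with $d_j=d^*$.
3. Suppose in addition that $d_j=d^*$ and $|e_j(0,0)|\ge\theta/2$. Then $\Psi_j(\mathbf v)=\beta^*(a,c)$ with $|a|,|c|\in[1/C,C]$. There are vector functions $\kappa_l,\tilde\kappa_l$, bounded by $C$, such that for $\|\mathbf f\|_{C^{2q-1}}\le1/C$,

$$\Big|\Psi_j(\mathbf v+\mathbf f)-\Psi_j(\mathbf v)-\sum_l\int_Q(\kappa_lf_l+\tilde\kappa_l\tilde f_l)\Big|\le C\|\mathbf f\|_{C^{2q-1}}^2.$$

*Proof.* See Appendix E. □

## B Proof of Theorem 2.1

*Proof.* Put $v=u(\phi,\psi)$. The rank condition holds on a relatively open set of pairs, and (5) transfers it to $v$. It also implies $u_t\not\equiv0$, so $\beta\ne0$.

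At such a pair, both $(g(y),g(\tilde y))$ and $(\beta,\beta)$ are orthogonal to every $R[v,v](y,\tilde y,s)$. They are therefore proportional. Thus $g(y)=g(\tilde y)$ is a nonzero multiple of $\beta$.

Varying $y$ with $\tilde y$ fixed shows that $g$ is constant on an interval. Apply (3) to an active index of weight $d^*$. It shows that $1/\phi'$ is a constant $a$ on that interval. Hence $g=\beta^*(a,1)$ there, and $\beta=\beta^*(a,c)$ for some $c\ne0$.

If $u$ is analytic, the rank condition holds on a dense set of pairs, because it follows from the nonvanishing of an analytic minor. By continuity $g$ is constant everywhere, and so is $\phi'$. Now (4) gives $\partial_sv=c^{-1}\psi'\partial_sv$. Since $\partial_sv\ne0$ on a dense set, $\psi'=c$. □

## C Proof of Lemma A.1

*Proof.* Write $\gamma(x)=u(x,\cdot)$, and let $\epsilon_i$ be the noise in $Y_i^{(1)}$. The variables

$$G_{ik}-\langle\gamma(x_i),\gamma(x_k)\rangle_N,\qquad \langle\epsilon_i,\gamma(x_k)\rangle_N,\qquad \langle\epsilon_i,\gamma'(x_k)\rangle_N$$

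have $L^2$ norms at most $CN^{-1/2}$. By (7) and (8), all of them are $o(h)$ with probability at least $1-C/L$. We work on this event.

The bound on $G_{ii}$ gives $\|\epsilon_i\|_N\le C$ and $\|w\|_N\le C$. This proves part 3 and gives $\|y\|_{C^m}\le C$. The gaps between sensors are $o(1)$, so $\langle\epsilon_i,\gamma'(x)\rangle_N=o(1)$ uniformly in $i$ and $x$.

Let $x_*$ be a regular position within $2M^{-1/2}$ of the anchor. Then

$$\Delta_i=\|\gamma(x_i)-\gamma(x_*)\|_N^2+o(1).$$

By (A4), functions with bounded $C^1$ norm satisfy $\|f\|_N^2\ge\rho\|f\|_{L^2}^2-o(1)$. Regularity therefore gives $\nu:=\|\gamma'(x_*)\|_N\ge2\rho^2$. It also shows that every sensor in $\mathcal I$ has a twin in

$$U=[x_*-\delta/\rho^2,\ x_*+\delta/\rho^2]\subset[0,1].$$

On $U$ we have $\|\gamma'(x)-\gamma'(x_*)\|_N\le\delta/\rho^3\le\rho\nu$. Consequently,

$$\|\gamma(x)-\gamma(x_*)-(x-x_*)\gamma'(x_*)\|_N\le\rho\nu|x-x_*|. \tag{9}$$

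The distance $\|\gamma(x)-\gamma(x_*)\|_N$ thus exceeds $3\delta/2$ at the ends of $U$. Since the sensors have gaps $o(1)$, maximality gives $\Delta_{i_1}=\delta^2+o(1)$.

Apply (9) to the twin of $x_{i_1}$ in $U$, and use

$$y'(x)=9\delta^{-2}\langle\gamma(x_{i_1})-\gamma(x_*),\gamma'(x)\rangle_N+o(1).$$

Since $\rho\le0.01$, we obtain $8\nu/\delta\le|y'|\le10\nu/\delta$ on $U$. Also $y(x_*)=o(1)$, because $\bar y_{i_0}=0$. Hence $y$ is monotone on $U$ and its image contains $[-3,3]$. This proves part 1.

If $x_i\in U$ and $|y(x_i)|\le3$, then (9) gives $\|\gamma(x_i)-\gamma(x_*)\|_N\le\delta/2$, so $i\in\mathcal I$. Twins have the same value of $y$, which gives the rest of part 2. The argument for columns is identical. □

## D Proof of Lemma A.2

*Proof.* By Lemma A.1, each retained entry has mean $v(y(x_i),s(t_n))$. The middle half of a bin corresponds under $\phi$ to an interval of length at least $h/C\ge M^{-1/2}$. Hence every row bin contains at least $Mh/C$ rows. Likewise, every column bin contains at least $Nh/C$ columns.

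In block $k$, put $\xi_i=y(x_i)/h-k$, $\mathbf p_i=\mathbf p(\xi_i)$ and $A_k=\operatorname{avg}_i\mathbf p_i\mathbf p_i^\top$. Split the retained rows into groups containing one row from each bin. In each group, alternate bins supply $m$ values $\xi_i\in[-1,1]$ at mutual distances at least $1/(4m)$. Lagrange interpolation gives $A_k\succeq I/C$.

Define

$$E_k=\operatorname{avg}_i\widehat{\mathbf p}_i\mathbf p_i^\top-\widehat A_k,\qquad W_{kl}=\operatorname{avg}_{i,n}\widehat{\mathbf p}_i\,\epsilon_{in}^{(4)}\,\underline{\widehat{\mathbf p}}_n^\top .$$

Both $E_k$ and $\widehat A_k-A_k$ are averages of independent centered matrices of $L^2$ norm $O(\tau/h)$. Therefore

$$\|E_k\|_2+\|\widehat A_k-A_k\|_2\le Ch^{-3/2}L^{-1/2},\qquad \|W_{kl}\|_2\le Ch^{-1}L^{-1/2}, \tag{10}$$

and similarly for the underlined matrices. Here $\|\cdot\|_2$ is the root mean square.

By (8), with probability at least $1-C/L$ all these matrices are bounded by $L^\eta$ times the bounds in (10). We may also require that all $|\widehat\xi_i-\xi_i|\le1$, and likewise for columns. Call this event $\mathcal E$.

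Let $B_{kl}$ hold the coefficients of the Taylor polynomial of $v$ at $(kh,lh)$, of total degree $m-1$, in the rescaled variables. The Taylor remainder is $O(h^m)$. On $\mathcal E$ we thus have

$$\widehat B_{kl}=(I+\widehat A_k^{-1}E_k)B_{kl}(I+\underline{\widehat A}_l^{-1}\underline E_l)^\top+\widehat A_k^{-1}W_{kl}\underline{\widehat A}_l^{-1}+O(h^m).$$

Products of two errors are $O(L^{2\eta-1}h^{-3})=O(L^{-1/2})$, by (7) and $m\ge5$. Hence

$$\widehat B_{kl}-B_{kl}=A_k^{-1}E_kB_{kl}+B_{kl}\underline E_l^\top\underline A_l^{-1}+A_k^{-1}W_{kl}\underline A_l^{-1}+O(L^{-1/2}). \tag{11}$$

The first column of $E_k$ is exactly zero, since the first entry of $\mathbf p_i$ is 1. All entries of $B_{kl}$ except the top left one are $O(h)$. Therefore

$$|E_kB_{kl}|\le Ch|E_k|,\qquad |B_{kl}\underline E_l^\top|\le Ch|\underline E_l|. \tag{12}$$

It follows that $|\widehat B_{kl}-B_{kl}|\le CL^\eta h^{m-1}$ on $\mathcal E$. Differentiating (2) and using Taylor's theorem gives

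$$\|\widehat v-v\|_{C^{2q-1}}^2\le CL^{2\eta}h^{2m-4q}\le Ch^m,$$

because $m\ge4q+1$.

Near any point, $\widehat v$ is one Taylor polynomial plus boundedly many terms of the form (2) with coefficients $O(h^{m-2})$. This gives the bounds on higher derivatives.

Finally,

$$\int_Q\kappa(\widehat v-v)=\sum_{k,l}\langle\kappa_{kl},\widehat B_{kl}-B_{kl}\rangle+O(h^m)$$

for deterministic matrices with $|\kappa_{kl}|\le Ch^2$. Insert (11).

Summing its first term over $l$ gives $O(h^{-1})$ independent centered variables, indexed by $k$. By (10) and (12), each has $L^2$ norm at most

$$Ch^{-1}\cdot h^2\cdot h\cdot h^{-3/2}L^{-1/2}=Ch^{1/2}L^{-1/2}.$$

Their sum has variance $O(1/L)$. The second term is handled in the same way.

The $W_{kl}$ are centered and uncorrelated across blocks. So the third term contributes variance $O(h^{-2}\cdot h^4\cdot h^{-2}/L)=O(1/L)$. Chebyshev's inequality completes the proof. □

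## E Proof of Lemma A.3

*Proof.* **Part 1.** The matrix defining $\Pi_\rho$ has Lipschitz constant at most $C(p,q)\rho^{-p-1}$. By Lemma A.1, all tuples in the chart ranges are within $\rho^{p+4}+o(1)$ of a point of $\Pi_\rho$. For small $\rho_*$, the second smallest singular value is therefore at least $\rho/2$ at all these tuples.

The left null vector is always $(\beta^*,\beta^*)$. For every $z$ orthogonal to it,

$$\sum_l\big(z^\top R[u,u](\phi(y),\tilde\phi(\tilde y),\psi_l(s_l))\big)^2\ge\rho^2|z|^2/4.$$

Integrate against $\prod_l\chi(s_l)$ and apply (5). The factors in (5) and their inverses are bounded, so $\Lambda_2(\Gamma)\ge1/C$.

**Part 2.** The kernel of $\Gamma$ is now spanned by $(g(y),\tilde g(\tilde y))$, whose norm is bounded above and below. By (3) and admissibility, $g_j=0$ for $d_j>d^*$, while $|g_j|\ge1/C$ for some $j$ of weight $d^*$.

The constants so far do not involve $\theta$. We fix $\theta$ small enough for parts 1 and 2.

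**Part 3.** The hypothesis gives $|\beta_j^*|\ge1/C$. Thus $g_j$ and $\tilde g_j$ have constant signs and are bounded away from zero. Formula (6) gives $b=cg$ with $c=\int\chi/\tilde g_j$.

By (3), $1/\phi'=a\alpha$ for a constant $a$ with $|a|=|c\beta_j^*|^{-1/d^*}$. Both $|a|$ and $|c|$ are bounded above and below, and

$$T_\alpha^{-1}b=c\,T_\alpha^{-1}T_{a\alpha}\beta^*=\beta^*(a,c).$$

The map $\mathbf v\mapsto\Gamma$ is a bounded polynomial map from $C^{2q-1}$ to $C^{q-1}$. The spectral gap and the lower bound on $|\tilde e_j|$ make $e/\tilde e_j$ a smooth function $J(\Gamma)$. Its derivatives are bounded on a fixed neighborhood of the true matrices.

Likewise, $T_\alpha^{-1}b$ is a smooth function of $b,\dots,b^{(q-1)}$ while $b_j$ stays away from zero. So $\Psi_j$ has a bounded second derivative on a fixed $C^{2q-1}$ ball around $\mathbf v$. This gives the quadratic remainder.

It remains to represent the first derivative. Denoting first variations by dots, we have

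$$\dot\Psi_j=\sum_{k<q}\int\chi\,V_k\,\dot b^{(k)}dy=\int V\dot b\,dy.$$

Since $b=cg\in C^{m-q}$, the matrices $V_k$ are bounded in $C^{m-2q+1}$. Integration by parts then gives a compactly supported $V$, bounded in $C^{m-3q+2}$.

Next, $\dot b=\int\chi\,J'(\Gamma)\dot\Gamma\,d\tilde y$. Hence $\dot\Psi_j$ is a sum of integrals over $(y,\tilde y,s)$. Each pairs a derivative of order at most $q$ of $f_l(y,s)$ or $\tilde f_l(\tilde y,s)$ with a compactly supported coefficient.

These coefficients are bounded in $C^q$, because $m-3q+2\ge q$ and $m-q\ge q$. Integrate by parts again and integrate out the unused variable. This produces the bounded functions $\kappa_l,\tilde\kappa_l$. □

## F Proof of Support Recovery and the Error Bound

*Proof.* Partition the space axis into intervals with lengths in $[M^{-1/2},2M^{-1/2}]$, and partition the time axis similarly. The intervals with no regular point have total length at most $\varepsilon_\rho$. By (A4), a trial fails to be clean with probability at most $(2K+2)D\varepsilon_\rho$.

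The product cells meeting $\Pi_\rho$ have total volume at least $\pi_\rho$. So a trial is informative with probability at least $\pi_\rho D^{-2K-2}$.

Consider an infinite sequence of anchor draws, and take the first trial that is either informative or not clean. The probability that it is not clean is at most the ratio of the two bounds above. The probability that it comes after trial $\lceil1/\rho\rceil$ is at most $\exp(-\pi_\rho/(\rho D^{2K+2}))$.

Thus, with probability at least $P_\rho+\rho$, one of the permitted trials is informative, and all trials up to and including it are clean.

Condition on the anchors and on $Y^{(1)}$ satisfying Lemma A.1. This fixes the true families $\mathbf v$, the indices $j$ to which Lemma A.3(3) applies, and their functions $\kappa_l,\tilde\kappa_l$. There are boundedly many of these.

Apply Lemma A.2 to all of them, with $z$ a sufficiently large constant. Together with the exceptional event of Lemma A.1, this excludes probability at most $\rho$ for large $L$. On the remaining event, every clean trial has $\|\widehat\Gamma-\Gamma\|_\infty=o(1)$, and

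$$|\Psi_j(\widehat{\mathbf v})-\Psi_j(\mathbf v)|\le CL^{-1/2}$$

for each applicable $j$.

A clean trial that passes the eigenvalue test has $\Lambda_2(\Gamma)\ge\theta/2$. Its estimated eigenvector is then within $o(1)$ of the true one, up to sign. By Lemma A.3(2), the selected index exists, has weight $d^*$, and satisfies $|e_j(0,0)|\ge\theta/2$. By part 3, the trial returns a vector within $CL^{-1/2}$ of $\beta^*(a,c)$.

By part 1, a clean informative trial passes the test. So the algorithm stops at a clean trial, which proves Theorem 3.2.

On this event, $|\widehat\beta_j|\le\lambda$ outside $\mathcal S^*$, and $|\widehat\beta_j|\ge|\beta_j^*|/C-\lambda$ on $\mathcal S^*$. This proves Theorem 3.1. □

## G Proof of the Computational Complexity

*Proof.* A row chart needs the diagonal and two rows of $G$, which cost $O(L)$. The same holds for a column chart. For each pair of charts, a table entry contributes to at most one block, so all $\widehat B_{kl}$ cost $O(L)$.

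Evaluating (2), or one of its derivatives, then costs $O(1)$. The nested Riemann sums have $O(L)$ nodes $(y,\tilde y,s)$, and the derivatives of $b$ follow from the chain rule. The numbers of charts and trials are fixed.

By Poisson summation, the Riemann sum of a smooth function supported in $(-1,1)$ has error at most $C_kL^{-k/3}$ times its $C^k$ norm, for $k\ge2$. In a clean trial, Lemma A.2 bounds the $C^k$ norm of the integrand for $\widehat\Gamma$, and of its first $q-1$ derivatives, by $C_kh^{-k}$. If the trial passes the test, the chain rule gives the same bounds for the integrands defining $b,\dots,b^{(q-1)}$ and $\Psi_j$.

Since $h\ge L^{-1/10}$, a large fixed $k$ makes every quadrature error $O(1/L)$. The successive maps are Lipschitz in the relevant norms by Appendix E, so the output changes by $O(1/L)$.

Finally, the true $\Gamma$ is Lipschitz. Passing the test at lattice points therefore still implies $\Lambda_2(\Gamma)\ge\theta/2$ on $Q$, and Appendix F applies. □

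## H Proof of Theorem 3.3

*Proof.* **Part 1.** Write (1) as $u_t=F(u,\dots,\partial_x^ru)$, where $1\le r\le q$ and $\partial F/\partial z_r\ne0$. On the field of rational functions in $z_0,z_1,\dots,\tilde z_0,\tilde z_1,\dots$, define a derivation by

$$\mathcal Dz_k=\Big(\sum_jz_{j+1}\frac\partial{\partial z_j}\Big)^kF(z),$$

and likewise for $\tilde z_k$. It represents time differentiation of the spatial derivatives of a solution at two fixed positions.

The only constants of $\mathcal D$ are the real numbers. Indeed, suppose that $V$ depends on some $z_k$, and take $k$ maximal. Then

$$\frac{\partial(\mathcal DV)}{\partial z_{k+r}}=\frac{\partial V}{\partial z_k}\frac{\partial F}{\partial z_r}\ne0.$$

The same argument applies to $\tilde z$.

The $2K$ polynomials $F(\tilde z)\Theta_j(z)$ and $F(z)\Theta_j(\tilde z)$ span a real space of dimension $2K-1$. This is because $F(\tilde z)V(z)=F(z)\tilde V(\tilde z)$ forces $V=\tilde V=cF$. Choose a basis among them.

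Elements of a differential field are linearly independent over its constants if and only if their Wronskian is nonzero [Kaplansky, 1957, Chapter III]. So the Wronskian $W(z,\tilde z)$ of this basis is a nonzero polynomial. It involves derivatives of order at most $(2K-1)q$.

If $W$ is nonzero at the derivatives of $u$ at some $(x,t)$ and $(\tilde x,t)$, then (A1) holds. Suppose instead that it always vanishes, and fix $t$.

If freezing $\tilde z$ at some position leaves a nonzero polynomial in $z$, that polynomial is the required ODE. Otherwise, every coefficient of $W$, viewed as a polynomial in $z$, vanishes along the profile. Any nonzero coefficient then gives the ODE.

**Part 2.** By (A1), neither $u_x$ nor $u_t$ vanishes identically. Thus $\gamma(x)=u(x,\cdot)$ is a nonconstant analytic curve in $L^2$. It has finite fibers and finitely many critical points.

Let $Z=\{(x,x'):\gamma(x)=\gamma(x')\}$. Discard the endpoints, the critical points, and the first coordinates of isolated points of $Z$. This removes a countable set.

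Let $x$ be a remaining point and let $x'$ be any twin of it. The function $\ell=\langle\gamma'(x),\gamma(\cdot)\rangle_{L^2}$ is invertible near $x$. With this inverse branch, $k=\ell^{-1}\circ\ell$ is analytic near $x'$ and $k(x')=x$.

Points of $Z$ near $(x,x')$ have the form $(k(\xi),\xi)$. Since $(x,x')$ is not isolated, the analytic function $\|\gamma(k(\xi))-\gamma(\xi)\|^2$ vanishes identically near $x'$. So every point near $x'$ has a twin near $x$.

Near $x$, we have $\|\gamma(x'')-\gamma(x)\|\ge c|x''-x|$ for some $c>0$. Away from the fiber of $x$, this distance is bounded below by compactness. Hence $x$ is regular. The proof for times is the same.

**Part 3.** By Hermite interpolation, the map from $P$ to the derivatives of $f+P$ of order less than $2Kq$ at two distinct points is affine and onto. The zero set of $W$ is null. Thus (A1) holds for almost every $P$.

Fix $x\in(0,1)$, and extend $f$ smoothly to $\mathbb R$. If $x$ has a twin $\tilde x\ne x$, then the initial derivatives at these two points lie in

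$$\{z_0=\tilde z_0,\ F(z)=F(\tilde z)\}.$$

Since $F$ depends on a derivative, this algebraic set is a finite union of submanifolds of codimension at least two.

The map from $(\tilde x,P)$ to these derivatives is a submersion for $\tilde x\ne x$. The preimage therefore has smaller dimension than the space of polynomials $P$, and its projection to that space is null. The condition $(f+P)'(x)=0$ is null as well.

By Fubini's theorem, for almost every $P$, almost every $x$ has no other twin and has $\gamma'(x)\ne0$. Such an $x$ is regular by compactness. The extra hypotheses in part 3 give regularity of almost every time in the same way. □

## I Proof of Proposition 4.1

*Proof.* Rescale to $u_t=F=-uu_x$ with $u(x,0)=\sin x$ and $t\le\pi/10<1$. Define $\xi$ by $x=\xi+t\sin\xi$, and put $J=1+t\cos\xi$. Then

$$u=\sin\xi,\qquad u_x=J^{-1}\cos\xi,\qquad u_{xx}=-J^{-3}\sin\xi.$$

The solution is analytic. By Theorem 3.3, it suffices to check (A1).

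Choose $x,\tilde x$ with $\sin x/\sin\tilde x$ irrational. The series $\xi-x=-t\sin x+\cdots$ and $\tilde\xi-\tilde x$ are then linearly independent over $\mathbb Q$.

Ax [1971] proved that if $f_1,\dots,f_k\in t\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then the $f_j$ and $e^{f_j}$ generate a field of transcendence degree at least $k$ over $\mathbb C(t)$. Here $\xi\in\mathbb C(t,e^{i\xi})$, and similarly for $\tilde\xi$. Hence $t,e^{i\xi},e^{i\tilde\xi}$ are algebraically independent.

A vector orthogonal to all $R[u,u](x,\tilde x,t)$ gives dictionary polynomials $V,\tilde V$ such that $V/F$ at $x$ equals $\tilde V/F$ at $\tilde x$ for all $t$. By algebraic independence, this identity holds with $t,\xi,\tilde\xi$ as free variables. Both sides therefore equal a rational function $b(t)$.

For fixed generic $\xi$, the function $V/F$ grows at most linearly in $t$ and can have a pole only at $-1/\cos\xi$. Since $b$ does not depend on $\xi$, we get $b=b_0+b_1t$. Thus

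$$V-b_0F=-b_1\sin\xi\,(1-J^{-1}).$$

Group the ten dictionary terms by powers of $J$. Up to sign, their coefficients are:

| Power | $J^0$ | $J^{-1}$ | $J^{-2}$ | $J^{-3}$ | $J^{-4}$ | $J^{-6}$ |
|---|---|---|---|---|---|---|
| Coefficients | $1,\ \sin\xi,\ \sin^2\xi$ | $\cos\xi,\ \sin\xi\cos\xi$ | $\cos^2\xi$ | $\sin\xi,\ \sin^2\xi$ | $\sin\xi\cos\xi$ | $\sin^2\xi$ |

The coefficient of $J^{-1}$ forces $b_1=0$. The table also shows that the ten terms are linearly independent. Hence $V=b_0F$, and likewise $\tilde V=b_0F$. This proves (A1). □
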